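# Deciding Whether Triad Constraints Have a Causal Explanation

Claude

*Autonomous unpublished manuscript*

## Abstract

Triad constraints reveal latent variables and causal directions in linear non-Gaussian models with enough pure children. We ask what they say without such assumptions: which test outcomes can occur together, and can one find a graph that explains them? We show that a single closure rule, computable in polynomial time, yields every implication among Triad constraints. We then show that any graph whose observed variables share a common cause, cyclic or not, has the same Triad constraints as its dominator tree with pairwise confounders added. Using this form, we prove that deciding whether some graph explains the test outcomes is NP-complete. Finding an explanation remains hard even given the covariance matrix and every independence relation between linear functions of the observed variables. Finally, when no common cause is assumed, Triad constraints alone can rule out every acyclic explanation.

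## 1 Introduction

Constraint-based causal discovery runs tests and then looks for a graph that accounts for their outcomes. For conditional independence, both sides of this process have been studied. Verma and Pearl [1992] asked when a list of independence statements has a causal explanation. Studený [1992] and Sullivant [2009] studied which statements imply which others.

Other constraints are needed to learn about latent variables. Cai et al. [2019] introduced the Triad constraint, which compares a pseudo-residual of two variables with a third. They used it to learn models in which each latent variable has two pure children, and it remains a component of recent algorithms [Cai, Gao and Hara, 2025]. The generalized and transformed independent noise conditions, GIN [Xie et al., 2020, 2024] and TIN [Dai et al., 2022], extend it to more variables. These works give criteria for reading constraints off a known graph, and algorithms for restricted classes of graphs. Dai et al. [2026] remove the structural restrictions, but they start from the mixing matrix supplied by overcomplete independent component analysis.

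To our knowledge, the converse question has not been asked. Suppose that we have the outcomes of all Triad tests and know nothing about the structure. Could any linear model have produced them? If so, is there a graph that entails exactly these outcomes, and can we find it?

Our contributions are 1) a complete polynomial-time rule for reasoning with Triad constraints, 2) a tree form for all graphs with a common cause, 3) a proof that finding an explanation is hard, even with all GIN, TIN and rank tests available, and 4) a list of Triad outcomes that certifies feedback. The hardness results of Chickering et al. [2004] and Textor et al. [2015] concern finding a *small* graph. Here the graph may have any number of edges and latent variables.

## 2 Problem Definition

Let $O=\{1,\dots,n\}$ index the observed variables. A *linear model* is a representation
$$X=\sum_s a_s\varepsilon_s,\qquad a_s\in\mathbb R^O,$$
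with finitely many independent, non-constant, non-Gaussian noise terms of finite variance. We call the $a_s$ its *columns*. Throughout, every two observed variables are assumed to be correlated, so that all Triad tests are defined.

**Definition 1** (Triad pattern). *For distinct $i,j,k$, write $ij|k$ for the constraint*
$$X_i-\frac{\operatorname{Cov}(X_i,X_k)}{\operatorname{Cov}(X_j,X_k)}X_j\ \perp\!\!\!\perp\ X_k,$$
*which is symmetric in $i$ and $j$. The pattern of a model is the set of these constraints that it satisfies.*

A *graph* is a finite directed graph, possibly cyclic, on $O$ and any number of latent vertices, in which every two observed vertices have a common ancestor. Paths include their endpoints, and the set $\mathrm{An}(k)$ of ancestors of $k$ includes $k$.

Edge weights $B$ define a linear model through $V=BV+\varepsilon$. Its columns are those of $(I-B)^{-1}$, restricted to $O$. The graph *entails* a constraint if the constraint holds for generic weights and noise variances. The following criteria are special cases of those known for GIN and TIN.

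**Lemma 1.** *(a) A linear model satisfies $ij|k$ if and only if there is $\rho\ne0$ such that $a_s(i)=\rho\,a_s(j)$ whenever $a_s(k)\neq0$.*

*(b) A graph entails $ij|k$ if and only if a single vertex meets all paths from $\mathrm{An}(k)$ to $\{i,j\}$.*

By (a), replacing each observed variable with a noisy measurement of it leaves the pattern unchanged. We therefore assume without loss of generality that observed vertices have no children.

**Definition 2.** *A set $T$ of Triad constraints is consistent if it is the pattern of a linear model. A graph explains $T$ if it entails the constraints in $T$ and no other Triad constraint.*

Consistency allows special parameter values. An explanation must produce the constraints from its structure alone.

## 3 Triad Patterns: Two Characterizations

We first treat arbitrary linear models. Given $T$, call $S\subseteq O$ *closed* if
$$ij|k\in T\ \text{ and }\ i,k\in S\quad\Longrightarrow\quad j\in S.$$
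Let $\mathrm{cl}(i,k)$ be the smallest closed set containing $i$ and $k$. Any noise term that reaches both $X_i$ and $X_k$ must reach this whole set. Define
$$T^*=\{\,ij|k:\ \mathrm{cl}(i,k)=\mathrm{cl}(j,k)\,\}\supseteq T.$$

**Theorem 1.** *Every linear model that satisfies $T$ satisfies $T^*$. Moreover, $T^*$ is the pattern of a model with at most $\binom n2+n$ columns, all with entries in $\{0,1\}$. Hence $T^*$ is exactly the set of consequences of $T$, and $T$ is consistent if and only if $T=T^*$.*

All proofs are in the Supplementary Material. Theorem 1 uses no faithfulness assumption. Although a Triad constraint equates ratios of loadings, its consequences can all be derived from which loadings are nonzero.

**Example 1.** *The constraints $12|3$ and $13|2$ give $\mathrm{cl}(1,3)=\mathrm{cl}(2,3)=\mathrm{cl}(1,2)$, so they imply $23|1$. Three variables can satisfy zero, one or three Triad constraints, but never exactly two.*

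The closure cannot be replaced by rules on a bounded number of variables.

**Proposition 1.** *For every $n\ge4$ there is an inconsistent set on $n$ variables whose restriction to every proper subset of the variables is consistent.*

We now turn to graphs. A *common cause* is a vertex $r$ that is an ancestor of all observed vertices. Say that $u$ *dominates* $v$ if every path from $r$ to $v$ contains $u$ [Lengauer and Tarjan, 1979]. Let $m_{ij}$ be the nearest common dominator of $i$ and $j$, with $m_{ii}=i$. These vertices play the role that choke points play for Tetrad constraints [Spirtes et al., 2000]. Ordered by dominance, they form a rooted tree with leaf set $O$, which we call the *dominator tree* from $r$.

In a rooted tree, let $A(k)$ be the set of nodes from the root down to $k$. Let $P(i,j)$ be the set of nodes in exactly one of $A(i)$ and $A(j)$. If each node is identified with the edge to its parent, then $P(i,j)$ is the edge set of the tree path between $i$ and $j$.

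**Definition 3** (Confounded tree). *A confounded tree consists of a rooted tree and any number of confounders. The tree has leaf set $O$, its edges point away from the root, and each internal node has at least two children. Each confounder is an additional latent vertex with no parents and exactly two children, both in the tree.*

**Theorem 2.** *Let $G$ be any graph with a common cause, and let $D$ be its dominator tree from that vertex. Then some confounded tree on $D$ entails exactly the same Triad constraints as $G$. A confounded tree fails to entail $ij|k$ if and only if some node of $A(k)$ lies in $P(i,j)$ or shares a confounder with a node of $P(i,j)$.*

**Example 2.** *Let $L_1\to L_2\to L_3$ and $L_1\to L_3$, with two pure observed children each. In the dominator tree, $L_2$ and $L_3$ are both children of $L_1$, and the edge $L_2\to L_3$ becomes a confounder. Triad tests on the original variables therefore cannot orient this edge. Cai et al. [2019] orient it after replacing variables by pseudo-residuals.*

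Cai et al. [2019] asked how to interpret their tests when purity fails. For graphs with a common cause, the tests describe the dominator tree.

**Corollary 1.** *Let $G$ and $D$ be as in Theorem 2.*

*(a) If $G$ entails $ij|k$, then $m_{ik}=m_{jk}$. If it entails $ij|k$ for every other $k$, then $i$ and $j$ are siblings in $D$.*

*(b) If $G$ entails $ab|k$ and $cd|k$ but not $ac|k$, then the tree paths between $a,b$ and between $c,d$ share no node.*

In case (b), we say that the tree *displays the quartet* $ab\|cd$.

## 4 Triad Constraint-Based Search for an Explanation

The two characterizations lead to a two-phase procedure.

### 4.1 Phase 1: Checking Consistency

Each $\mathrm{cl}(i,k)$ can be computed in $O(n^3)$ steps. In $O(n^5)$ steps we therefore obtain either a linear model with pattern $T$, or a constraint in $T^*\setminus T$ that refutes all linear models. Passing this phase does not guarantee an explanation.

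**Example 3.** *Take seven variables $1,2,3,4,k,l,p$. Let $T$ contain $12|k$, $34|k$, $13|l$, $24|l$, and all constraints $ij|p$. Then $T=T^*$, so $T$ is consistent. The constraints $ij|p$ force any explanation to have a common cause. Its dominator tree would display both $12\|34$ and $13\|24$, which is impossible.*

### 4.2 Phase 2: Finding the Tree

Given a tree $D$, call two nodes *admissible* if no $ij|k\in T$ has one of them in $A(k)$ and the other in $P(i,j)$. Let $G(D,T)$ be $D$ with a confounder for every admissible pair of distinct nodes.

**Proposition 2.** *$T$ has an explanation with a common cause and dominator tree $D$ if and only if $G(D,T)$ explains $T$.*

Each candidate tree can thus be checked in polynomial time, and enumeration returns exactly the possible dominator trees. Unless P = NP, this enumeration has no polynomial-time replacement.

**Theorem 3.** *Deciding whether a given set $T$ has an explanation is NP-complete. This remains true if $T$ is known to be consistent, and whether or not the explanation is required to be acyclic.*

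Knowing one explanation does not make it easy to tell what has been identified.

**Corollary 2.** *Given a confounded tree and $Y\subseteq O$, it is coNP-hard to decide whether all confounded trees with the same pattern induce the same unrooted tree on $Y$.*

One might hope that stronger tests remove the difficulty. To treat them together, consider the space
$$\mathcal L=\operatorname{span}\{a_sa_s^\top\},$$
which also appears in overcomplete independent component analysis [Podosinnikova et al., 2019]. By the Darmois–Skitovich theorem, for any matrices $U$ and $W$,
$$UX\perp\!\!\!\perp WX\iff UMW^\top=0\ \text{ for all }M\in\mathcal L.$$
Given $\mathcal L$ and the covariance matrix $\Sigma$, linear algebra answers every Triad, iterated Triad, GIN, TIN, covariance-rank and partial-correlation test.

Call a model *faithful* to its graph if a minor of $(I-B)^{-1}$ or of $\Sigma$ vanishes only when it vanishes for all parameter values.

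**Theorem 4.** *Unless NP = RP, no polynomial-time algorithm solves the following task with probability at least $2/3$ on every instance. The input is the exact rational covariance matrix $\Sigma$ and a rational basis of $\mathcal L$, for a model faithful to an unknown confounded tree. The output is any graph that explains the model's Triad pattern.*

In this task the model is acyclic and faithful, the tests make no errors, and an explanation exists. The output need not be the true graph. Some restriction on the model, such as pure children, is therefore needed for computational reasons, quite apart from identifiability.

## 5 Discussion of the Assumptions

*Common cause.* Theorem 2 implies that Triad constraints cannot detect feedback when a common cause exists. Without one, they can.

**Theorem 5.** *There is a set of Triad constraints on fourteen variables that is explained by a graph with a latent four-cycle, and by no acyclic graph with any number of latent variables.*

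*Three variables.* The tractability in Theorem 1 is special to Triads. Write $ijl|k$ if some nontrivial linear combination of $X_i,X_j,X_l$ is independent of $X_k$. This is the next case of the TIN condition.

**Proposition 3.** *Deciding whether a given set is exactly the set of constraints $ijl|k$ of some linear model is $\exists\mathbb R$-hard, that is, at least as hard as deciding whether a polynomial system has a real solution.*

*Exact tests and worst cases.* All our results concern population quantities. The hard instances are densely confounded, and we make no claim about typical or sparse graphs. Theorem 4 does not cover methods that recover the individual columns $a_s$, such as that of Dai et al. [2026].

## 6 Conclusion

We characterized the Triad patterns of linear models by a closure rule, and those of graphs with a common cause by confounded trees. Whether a pattern can occur is easy to decide, while whether a graph explains it is NP-complete. Two open problems are to 1) find an analogue of the tree form without a common cause, and 2) determine the complexity when each tree node has a bounded number of confounders.

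# Supplementary Material

## A Proofs

We use two classical results throughout.

**Darmois–Skitovich theorem** [Kagan et al., 1973]. If two linear combinations of independent variables are independent, then every variable with a nonzero coefficient in both is Gaussian or constant.

**Path rank theorem** [Lindström, 1973; Talaska, 2012; see Dai et al., 2026]. For generic weights, the submatrix of $(I-B)^{-1}$ with columns $S$ and rows $R$ has rank equal to the least size of a vertex set meeting all paths from $S$ to $R$.

### A.1 Proof of Lemma 1

By Darmois–Skitovich, $X_i-\rho X_j$ is independent of $X_k$ exactly when $a_s(i)=\rho\,a_s(j)$ for all $s$ with $a_s(k)\ne0$. Independence forces $\rho$ to be the covariance ratio, which is nonzero. This proves (a).

In a graph, the covariances are positive for small positive weights, so they are generically nonzero. Generically, $a_s(k)\ne0$ exactly for $s\in\mathrm{An}(k)$. The submatrix with rows $\{i,j\}$ and columns $\mathrm{An}(k)$ has no zero row, so (a) holds exactly when its rank is one. The path rank theorem gives (b). ∎

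By (a), the support of each column is closed with respect to any constraints that the model satisfies. In particular, **if a graph explains $T$, then the observed descendants of each vertex form a closed set.**

### A.2 Proof of Theorem 1

Take a model satisfying $T$, and suppose that $\mathrm{cl}(i,k)=\mathrm{cl}(j,k)=S$. Supports are closed. Hence a column that is nonzero at $k$ either vanishes at both $i$ and $j$, or is nonzero throughout $S$. A column of the second kind exists, because $X_i$ and $X_k$ are correlated. By Lemma 1, it suffices to show that any two such columns $a,b$ satisfy $a(i)/a(j)=b(i)/b(j)$.

Define $f(v)=a(v)/b(v)$ on $S$. If $uv|w\in T$ and $u,w\in S$, then Lemma 1 gives $f(u)=f(v)$. So when $S$ is built from $\{i,k\}$ by the closure rule, each new element repeats an earlier value of $f$. Thus $f(j)\in\{f(i),f(k)\}$. Building $S$ from $\{j,k\}$ gives $f(i)\in\{f(j),f(k)\}$. If $f(i)\neq f(j)$, both would equal $f(k)$, a contradiction. Hence $ij|k$ holds.

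For the second claim, take as columns the indicator vectors of all sets $\mathrm{cl}(u,v)$ and of all singletons. All covariances are then positive. If $ij|k\in T^*$, every closed set containing $k$ contains both or neither of $i,j$, so Lemma 1 applies with $\rho=1$. If $ij|k\notin T^*$, we may assume by symmetry that $j\notin\mathrm{cl}(i,k)$. The indicator of $\mathrm{cl}(i,k)$ then violates the condition of Lemma 1. ∎

### A.3 Proof of Proposition 1

We use a cyclic family, as Studený and Sullivant do for conditional independence. Let $T$ consist of the constraints $(t+1)(t+2)\,|\,t$, with indices modulo $n$. Every consecutive pair has closure $O$. Hence $1(n-1)\,|\,n$ lies in $T^*$. It does not lie in $T$, because $n\ge4$.

By symmetry it suffices to delete variable $n$, which leaves the constraints with $1\le t\le n-3$. For these $t$,
$$\mathrm{cl}(t,t+1)=\mathrm{cl}(t,t+2)=\{t,\dots,n-1\},$$
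and all other pairs are closed. The restricted set is therefore consistent by Theorem 1. Smaller restrictions follow by marginalization. ∎

### A.4 Proofs of Theorem 2, Corollary 1 and Proposition 2

On the vertices reachable from $r$, dominance is a partial order, and the dominators of each vertex form a chain [Lengauer and Tarjan, 1979]. Suppose that $u\ne v$ and $u$ dominates $v$. Then:

- **(D1)** Some path from $r$ to $u$ avoids $v$. This is antisymmetry.
- **(D2)** If $v$ dominates $w$, some path from $v$ to $w$ avoids $u$. Indeed, a simple path from $r$ to $w$ visits $u$ before $v$.

For each vertex $s$ of $G$, let $Z_s$ be the set of nodes $z$ of $D$ that $s$ can reach by a path avoiding the parent of $z$ in $D$. If $z$ is the root of $D$, any path counts. Fix distinct $i,j,k$ and put $m=m_{ij}$.

**Step 1: $s\in\mathrm{An}(k)$ if and only if $Z_s$ meets $A(k)$.** Every node of $A(k)$ has a path to $k$. Conversely, on a path from $s$ to $k$, the highest node of $A(k)$ that occurs belongs to $Z_s$.

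**Step 2: $s$ has a path to $\{i,j\}$ avoiding $m$ if and only if $Z_s$ meets $P(i,j)$.** Suppose that a path from $s$ to $i$ avoids $m$. Let $z$ be the highest node of $A(i)\cap P(i,j)$ on it. The parent of $z$ is not on the path, so $z\in Z_s$.

Conversely, let $z\in Z_s\cap P(i,j)$, say with $z\in A(i)$. Let $u$ be the parent of $z$, and take a path from $s$ to $z$ avoiding $u$. We claim that it avoids $m$. This is clear if $m=u$. Otherwise, by (D1), some path from $r$ to $m$ avoids $u$. If our path contained $m$, we could continue from there to $z$ without meeting $u$, although $u$ dominates $z$. This proves the claim. By (D2), the path extends from $z$ to $i$ while still avoiding $m$.

**Step 3: $G$ entails $ij|k$ if and only if $m$ meets all paths from $\mathrm{An}(k)$ to $\{i,j\}$.** By Lemma 1, it suffices to show that if some vertex $c$ meets all these paths, then so does $m$. Since $r\in\mathrm{An}(k)$, the vertex $c$ dominates $i$ and $j$, and hence $m$. Suppose that one of the paths avoids $m$, so that $c\ne m$. By (D1) we can go from $r$ to $c$ avoiding $m$, and then follow that path to $i$ or $j$. This contradicts the dominance of $m$.

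Together, the three steps give
$$G\text{ does not entail }ij|k\iff\text{some }Z_s\text{ meets both }A(k)\text{ and }P(i,j).\tag{1}$$

Apply (1) to a confounded tree, with its root as the common cause. The dominator tree is the tree itself. A tree node $z$ has $Z_z=\{z\}$, and a confounder $s$ with children $z,z'$ has $Z_s=\{z,z'\}$. This gives the criterion stated in Theorem 2.

For general $G$, add to $D$ a confounder for every two distinct nodes that lie in a common $Z_s$. Since also $z\in Z_z$ in $G$, criterion (1) gives the same answers for both graphs. This proves Theorem 2. ∎

**Proof of Corollary 1.** If $ij|k$ is entailed, then $A(k)\cap P(i,j)=\varnothing$, by (1) and $z\in Z_z$. If $m_{ik}\ne m_{jk}$, the lower of the two would lie in this intersection. If $i,j$ are not siblings, then $P(i,j)$ contains an internal node. That node lies above some leaf $k\notin\{i,j\}$, so $ij|k$ is not entailed. This proves (a).

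For (b), if the two tree paths shared a node, then $P(a,c)\subseteq P(a,b)\cup P(c,d)$. By (1), $ac|k$ would be entailed. ∎

**Proof of Proposition 2.** One direction is immediate. For the other, Theorem 2 gives a confounded tree $G'$ on $D$ that explains $T$. By (1), $A(k)\cap P(i,j)=\varnothing$ for all $ij|k\in T$, and every confounded pair of $G'$ is admissible. The first fact shows that $G(D,T)$ entails all of $T$. The second shows that it entails nothing that $G'$ does not. ∎

### A.5 Proofs of Theorem 3 and Corollary 2

**Membership in NP.** Given an explanation, keep the following $O(n^3)$ vertices:

- the observed vertices, and a common ancestor of each pair;
- for each entailed constraint, a vertex as in Lemma 1(b);
- for each other constraint, the starting points of two disjoint paths from $\mathrm{An}(k)$ to $\{i,j\}$, which exist by Menger's theorem.

Join distinct kept vertices by $u\to v$ when some path from $u$ to $v$ has no kept vertex in its interior. This preserves ancestry, the chosen cuts, the disjointness of the chosen paths, and acyclicity. The resulting small graph explains $T$, and Lemma 1(b) verifies this in polynomial time.

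**The reduction.** Steel [1992] proved the following problem NP-complete: given a set $Q$ of quartets on a set $Y$, decide whether some tree with leaf set $Y$ displays them all. Such a set $Q$ is called *compatible*.

Introduce new variables $K=\{k_q:q\in Q\}$ and $p$, and let $O=Y\cup K\cup\{p\}$. Let $T_Q$ consist of all constraints $ij|p$, together with $ab|k_q$ and $cd|k_q$ for each $q=ab\|cd$ in $Q$.

Pairs containing $p$ have closure $O$. The pairs $\{a,k_q\}$ and $\{b,k_q\}$ have closure $\{a,b,k_q\}$, and similarly for $c,d$. All other pairs are closed. Hence $T_Q=T_Q^*$, and $T_Q$ is consistent.

Suppose that a graph explains $T_Q$. Take a common ancestor of $p$ and another observed vertex. Its observed descendants form a closed set, so it is a common cause. By Corollary 1(b), its dominator tree displays $Q$.

Conversely, suppose that a tree on $Y$ displays $Q$. Suppress its nodes of degree two and root it at an internal node $u$. For $q=ab\|cd$, let $F_q$ be the set of its nodes outside $P(a,b)\cup P(c,d)$. Note that $u\in F_q$. Add a new root $r$ whose children are $u$, $p$ and the members of $K$. Add confounders for

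- every pair in $Y$;
- every pair in $K$;
- every pair $\{k_q,z\}$ with $z\in F_q$.

Call this confounded tree $G_Q$. We determine its constraints $ij|k$ by Theorem 2.

*Case $k=p$.* The nodes of $A(p)=\{r,p\}$ have no confounders and are not in $P(i,j)$. So every $ij|p$ is entailed.

*Case $k\in Y$.* We may assume $i\ne p$. The node $i\in P(i,j)$ shares a confounder with $k$ if $i\in Y$, and with $u\in A(k)$ if $i\in K$. So no constraint is entailed.

*Case $k=k_q$.* The constraint is entailed exactly when $P(i,j)$ avoids $K\cup F_q$. Since $u\in F_q$, this means that $i,j\in Y$ and $P(i,j)\subseteq P(a,b)\cup P(c,d)$. The latter two paths share no node, so this holds exactly when $\{i,j\}$ is $\{a,b\}$ or $\{c,d\}$.

Thus the acyclic graph $G_Q$ explains $T_Q$. ∎

**Proof of Corollary 2.** The argument shows that the confounded trees explaining $T_Q$ induce on $Y$ exactly the unrooted trees displaying $Q$, with nodes of degree two suppressed. Given $Q$ and a binary tree displaying it, deciding whether that tree is the only one is coNP-complete [Bonet et al., 2012]. Build $G_Q$ from the given tree. ∎

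### A.6 Proof of Theorem 4

We construct an input from $Q$ alone, and show that it is a valid input whenever $Q$ is compatible.

**Step 1: the input.** Let $n=|O|$ and
$$\mathcal L_Q=\{M=M^\top:\ M_{ik}=M_{jk}\text{ for all }ij|k\in T_Q\}.$$
This space contains $I$ and $\mathbf 1\mathbf 1^\top$, and it has an easily computed basis of $0/1$ matrices with disjoint supports.

Put $\delta=1/(10n^3)$ and $N=100n4^n$. Draw the coordinates of $E\in\mathcal L_Q$ in this basis independently and uniformly from a grid $\{\delta t/N':1\le t\le N'\}$, where $N'$ is the least power of two with $N'\ge N$. Set
$$\Sigma=\mathbf 1\mathbf 1^\top+I+E.$$
There are at most $4^n$ minors, each of degree at most $n$. By the Schwartz–Zippel lemma, with probability at least $0.99$, every minor that vanishes at $\Sigma$ vanishes on all of $\mathcal L_Q$. In Steps 2–4 we assume this event and that $Q$ is compatible.

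**Step 2: the columns.** Take $G_Q$ with two confounders for each confounded pair, which does not change its pattern. Give all tree edges weight one. Write $\mathbf 1_z$ for the indicator of the leaves below $z$, so that $\mathbf 1_i=e_i$ for a leaf. A tree node has column $\mathbf 1_z$, and a confounder has column $\alpha\mathbf 1_z+\beta\mathbf 1_{z'}$.

Let $ij|k\in T_Q$ and $a_s(k)\neq0$. By (1), $Z_s$ avoids $P(i,j)$, so $a_s(i)=a_s(j)$. Hence $a_sa_s^\top\in\mathcal L_Q$ for every choice of confounder weights.

Give the two confounders of each pair the weights $(1,1)$ and $(1,-1)$. Let $C\subseteq\mathcal L_Q$ be the convex cone generated by the matrices $a_sa_s^\top$.

**Step 3: $\Sigma$ is an interior point of $C$ in $\mathcal L_Q$.** It suffices to show that $\mathbf 1\mathbf 1^\top+I+H\in C$ for every $H\in\mathcal L_Q$ with entries bounded in absolute value by $2\delta$.

Let $t$ be the common off-diagonal entry of row $p$ of $H$, and put $H'=H-t\mathbf 1\mathbf 1^\top$. The entries of $H'$ are bounded by $4\delta$, and its row $p$ vanishes off the diagonal. The root contributes $(1+t)\mathbf 1\mathbf 1^\top\in C$, so it remains to show that $I+H'\in C$.

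Fix $q=ab\|cd$, and let $f$ be row $k_q$ of $H'$, restricted to $Y$. Then $f(a)=f(b)$ and $f(c)=f(d)$. The two tree paths of $q$ are disjoint. So if $m_{ab}$ is above $c$ or $d$, it is strictly above $m_{cd}$, and the same holds with the pairs exchanged. We may therefore assume that $z=m_{ab}$ is above neither $c$ nor $d$. Then $z\in F_q$, and
$$f=f(c)\mathbf 1_u+\bigl(f(a)-f(c)\bigr)\mathbf 1_z+\sum_{y\in Y\setminus\{a,b,c,d\}}\gamma_y e_y .$$
This sum has at most $n$ terms, each of the form $\gamma\mathbf 1_w$ with $w\in F_q$ and $|\gamma|\le8\delta$.

For every $q$ and every nonzero term, subtract from $H'$ the matrix $|\gamma|vv^\top\in C$, where $v=e_{k_q}+\operatorname{sign}(\gamma)\mathbf 1_w$. This clears the $K\times Y$ block. The remainder has entries bounded by $4\delta+8n^2\delta\le9n^2\delta$, and its off-diagonal entries lie in $Y\times Y$ and $K\times K$.

Clear each remaining off-diagonal entry $\gamma$ by subtracting $|\gamma|(e_i\pm e_j)(e_i\pm e_j)^\top\in C$, with the sign of $\gamma$. What remains is diagonal, with entries bounded by $9n^3\delta<1$. Adding $I$ to it gives a positive combination of the matrices $e_ie_i^\top\in C$, as required.

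**Step 4: faithfulness.** By Step 3, the matrices $a_sa_s^\top$ span $\mathcal L_Q$. Subtracting a small multiple of their sum from $\Sigma$ stays inside $C$, so
$$\Sigma=\sum_s\sigma_s^2\,a_sa_s^\top\quad\text{with all }\sigma_s^2>0.$$
Under a small perturbation of the confounder weights, the matrices stay in $\mathcal L_Q$ and still span it. A positive representation of the same $\Sigma$ also persists: solve for the coefficients of a basis, holding the other coefficients fixed.

Rescaling the tree variables turns any nonzero tree weights into ones, and multiplies the minors of $(I-B)^{-1}$ and of the covariance matrix by nonzero factors. Fixing the tree weights therefore forces no additional minor to vanish. So we can choose the perturbation to make every minor of $(I-B)^{-1}$ nonzero unless it vanishes identically.

For the same reason, a covariance minor that vanishes on $\mathcal L_Q$ vanishes for all parameters of the graph. With non-Gaussian noise of variances $\sigma_s^2$, we obtain a faithful model with covariance $\Sigma$ and $\mathcal L=\mathcal L_Q$.

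**Step 5: the decision procedure.** Run the supposed algorithm on $(\Sigma,\mathcal L_Q)$ for its polynomial time bound. Accept if its output explains $T_Q$, which Lemma 1(b) lets us check. An incompatible $Q$ is never accepted. A compatible $Q$ is accepted with probability at least $0.99\cdot\frac23>\frac12$. Hence NP = RP. ∎

### A.7 Proof of Theorem 5

Indices are taken modulo four. The latent vertices are $v_a$ and $s_a$. The observed vertices are $x_a$, $p_a$, and one vertex $k_{ab}$ for each unordered pair of indices, fourteen in all. The edges are
$$v_a\to v_{a+1},\qquad v_a\to x_a,\qquad s_a\to v_a,\qquad s_a\to p_a,\qquad s_a\to k_{ab}\quad(b\ne a).$$
Add a confounder for every two observed vertices that have no common ancestor. Put $R_a=\{x_1,\dots,x_4\}\cup\{k_{ab}:b\ne a\}$. No added confounder touches any $x_c$, and none joins $p_a$ to $R_a$. By Lemma 1(b), the pattern $T$ of this graph has the following properties.

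1. It contains $ij|p_a$ for all distinct $i,j\in R_a$. The cut is $s_a$.
2. It contains $x_cx_d|k_{a,a+1}$ for all distinct $c,d\ne a$. The cut is $v_{a+1}$.
3. It contains $x_1x_2|k_{13}$ and $x_3x_4|k_{13}$, with cuts $v_1$ and $v_3$. It does not contain $x_1x_3|k_{13}$, because the paths $s_1v_1x_1$ and $s_3v_3x_3$ are disjoint. The same holds with all indices increased by one.

Suppose that an acyclic graph explains $T$. In it, let $r_a$ be a common ancestor of $p_a$ and $x_1$. By property 1, $r_a$ is an ancestor of all of $R_a$. Section A.4 therefore applies with common cause $r_a$ and observed set $R_a$.

Let $D_a$ be the dominator tree from $r_a$, restricted to $x_1,\dots,x_4$. By property 3 and Corollary 1(b), $D_1$ and $D_3$ display $x_1x_2\|x_3x_4$, while $D_2$ and $D_4$ display $x_2x_3\|x_4x_1$. No tree displays both quartets, so
$$D_a\ne D_{a+1}\quad\text{for every }a.\tag{2}$$

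Write $m^a_{cd}$ for the nearest common dominator of $x_c,x_d$ from $r_a$, and let $c,d\ne a$ be distinct. By property 2 and Step 3 of A.4, $m^a_{cd}$ meets all paths from $r_{a+1}$ to $\{x_c,x_d\}$. It is therefore an ancestor of $m^{a+1}_{cd}$. The reverse holds by the same argument, and acyclicity gives $m^a_{cd}=m^{a+1}_{cd}$.

The nearest common dominator of three leaves is the highest of the three pairwise ones. So $\{x_c:c\ne a\}$ has the same nearest common dominator $w_a$ in $D_a$ and in $D_{a+1}$.

Choose $a$ so that $w_a$ comes first among $w_1,\dots,w_4$ in a topological order. In $D_a$, the nodes $w_a$ and $w_{a-1}$ dominate a common leaf, so they are comparable. By the choice of $a$, the node $w_a$ dominates $w_{a-1}$, which dominates $x_a$. Thus $w_a$ is the root of $D_a$. The same argument with $w_{a+1}$ shows that $w_a$ is the root of $D_{a+1}$.

Every path from $r_a$ or $r_{a+1}$ to a leaf $x_c$ now passes through $w_a$, and any path from $w_a$ to $x_c$ can complete it. In both trees, the dominators of $x_c$ at or below $w_a$ are therefore determined by the paths from $w_a$ alone. So both trees equal the dominator tree from $w_a$, contradicting (2). ∎

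### A.8 Proof of Proposition 3

Deciding whether a rank-three matroid, given by its bases, is representable over $\mathbb R$ is $\exists\mathbb R$-complete [Kim et al., 2024]. Take such a matroid on a set $Y$, with loops deleted. On $O=Y\cup\{k\}$, list the constraints $ijl|k$ for which $\{i,j,l\}$ is dependent, and no others.

Suppose that a linear model satisfies exactly these constraints. For $i\in Y$, let $v_i$ be the vector of entries $a_s(i)$ over all $s$ with $a_s(k)\ne0$. By Darmois–Skitovich, $ijl|k$ holds exactly when $v_i,v_j,v_l$ are linearly dependent. A generic linear map to $\mathbb R^3$ preserves which triples are dependent, so it gives a representation of the matroid.

Conversely, let the vectors $v_i\in\mathbb R^3$ represent the matroid. For $t=1,2,3$, take a column with entry $1$ at $k$ and entry $v_i(t)$ at each $i\in Y$. Add the columns $e_i$ for all $i\in O$, and $e_i+e_j$ for all pairs in $Y$. Generic noise variances make all pairs correlated. The constraints with reference variable $k$ are exactly those listed.

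Now take a reference variable $y\in Y$, and a linear combination of other variables that is independent of $X_y$. The columns $e_y+e_i$ force its coefficients on $Y$ to vanish. Its coefficient on $k$ then vanishes too, since $X_k$ and $X_y$ are correlated. So no further constraint holds. ∎
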